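# THE REPLAY COST OF CERTIFYING CANDIDATE-SET INTERVALS FOR ENSEMBLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a classifier scores each label independently of the other candidates, replaying two nested candidate sets certifies all $2^N$ sets between them. We determine how much of this survives when such classifiers vote or average their softmax outputs. The ensemble is a black box of unrestricted size, and a replay returns its vote shares. A sound certifier must succeed whenever one label leads by a fixed margin $\gamma$ throughout the interval. With exact shares and replay sets registered in advance, the optimal number of replays is $1$ for $\gamma\ge1/2$, $\Theta(N)$ for $1/3\le\gamma<1/2$, and $2^{\Theta(\sqrt N)}$ for $\gamma<1/3$. In the last regime, share errors of up to $2^{-b}\le\gamma/8$ make it $2^{\Theta(\sqrt N+N/b)}$. Adaptive replay lowers the cost to $2^{O(N^{1/3}\log N)}$, given order $N^{1/3}\log N$ bits of precision. At any fixed precision, however, three softmax heads force $2^{\Omega(N)}$ adaptive replays for every $\gamma<1/3$. The adaptive procedure also learns all choice probabilities of a random utility model, each to constant error, from $2^{O(N^{1/3}\log N)}$ sampled choices.

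## 1 INTRODUCTION

Recognition systems often combine several predictions for one image. Deep ensembles average class probabilities (Lakshminarayanan et al., 2017), and randomized smoothing takes a vote over perturbed inputs (Cohen et al., 2019). When a retriever supplies the candidate labels, the outcome depends on which labels split the vote. Suppose *rose* beats *camellia* by 60 votes to 40. Adding *peony* takes 25 votes from *rose*, so *camellia* wins. Adding *dahlia* as well takes 20 votes from *camellia*, so *rose* wins again. The smallest and largest shortlists agree, and the one between them does not.

This matters for selective prediction under routing. Anonymous (2027) certify risk against every image-dependent choice among registered candidate sets by replaying those sets on labeled images. Their Proposition 6 extends the certificate from two nested endpoints to everything between them, so top-4 and top-64 retrieval account for $2^{60}$ sets. The proposition needs set-independent scores, and the authors note that it generally fails for generative models that read the options. The example shows that it can fail even when every voter is set-independent.

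We ask how many replays restore the guarantee. Predicted labels alone do not help: with two softmax heads, any one set can be the only set on which the prediction changes (Proposition 1). Vote shares do help, and their value depends sharply on the winner's margin. For replay sets fixed in advance, we find three regimes, separated at margins $1/2$ and $1/3$, and determine the trade-off between precision and replay count in the hardest one (Theorem 2). The lower bound transfers to risk certificates, however many labeled images are available (Corollary 3). Choosing replays adaptively gives a superpolynomial saving at high precision (Theorem 4), while the cost stays exponential at fixed precision (Theorem 5).

## 2 ENSEMBLES AND INTERVAL REPLAY

Fix an image and endpoints $C^-\subseteq C^+$. Let $O=C^+\setminus C^-$ be the *optional* labels, let $N=|O|$, and assume $2\le|C^-|\le N$. The *interval* consists of the sets $C^-\cup S$ with $S\subseteq O$.

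An *ensemble* is a probability distribution over strict rankings of $C^+$. The *share* $p(c\mid C)$ is the probability that $c$ ranks first within $C$. The ensemble predicts the label with the largest share, using a fixed tie order.

Votes among set-independent scorers have this form. So does a *softmax head* $p(c\mid C)=w_c/\sum_{c'\in C}w_{c'}$ with positive weights: rank the labels by independent exponential arrival times of rates $w_c$. Averages of heads are therefore ensembles too. The *margin* of $y\in C^-$ is

$$\operatorname{mar}(y)=\min_{C^-\subseteq C\subseteq C^+}\ \min_{z\in C\setminus\{y\}}\big[p(y\mid C)-p(z\mid C)\big].$$

**Proposition 1 (Predictions alone certify no omitted set).** *For distinct $y,z\in C^-$ and any set $C_0$ in the interval, some average of two softmax heads predicts $z$ on $C_0$ and $y$ on the other $2^N-1$ sets.*

We therefore give the certifier more information. A *$b$-bit replay* of a set in the interval returns all its shares, each with an arbitrary error of at most $\tau=2^{-b}$. Exact replay is the case $b=\infty$. A *$\gamma$-certifier* makes replays and then returns a label of $C^-$ or abstains, subject to two requirements:

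- **Soundness.** It returns $y$ only if the ensemble predicts $y$ on the whole interval.
- **Completeness.** It returns $y$ whenever $\operatorname{mar}(y)\ge\gamma$.

A randomized certifier must meet both with probability at least $2/3$, for every ensemble and all admissible errors. A certifier is *registered* if it chooses all its sets before seeing any response. An *adaptive* certifier may use earlier responses.

Write $Q_{\rm reg}$ and $Q_{\rm ad}$ for the least worst-case numbers of replays. Our upper bounds on these quantities use deterministic certifiers, and our lower bounds allow randomization. Asymptotic statements are for fixed $\gamma$ and large $N$, with constants that depend only on $\gamma$. All proofs are in Appendix A.

## 3 THE COST OF REGISTERED REPLAY

**Theorem 2 (Three margin regimes).** *Fix $\gamma\in(0,1)$, and allow ensembles of any size.*

*(a) If $\gamma\ge1/2$ and $\tau\le(2\gamma-1)/4$, then $Q_{\rm reg}=1$.*

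*(b) If $1/3\le\gamma<1/2$ and $\tau\le(3\gamma-1)/8$, then $\Omega(N)\le Q_{\rm reg}\le N+2$.*

*(c) If $\gamma<1/3$ and $\tau\le\gamma/8$, then, uniformly in $b$ and including $b=\infty$,*

$$\log Q_{\rm reg}=\Theta\Big(\sqrt N+\frac Nb\Big).$$

**Why the threshold is one third.** Adding candidates can only reduce a label's share. A label with margin $\gamma$ keeps more than $\gamma$ on the largest set. Each rival has at most $(1-\gamma)/2$ on the smallest set containing it. These two facts certify the interval when $\gamma\ge1/3$.

Below this value, the ensemble can consist of three nearly equal blocs. The smallest is loyal to $y$, a second supports $y$ unless it is offered something better, and a third does the same for $z$. Their support could erode at the same rate everywhere. Alternatively, some hidden set could draw away the second bloc and leave the third. The lower bound makes these two situations look alike on almost every registered set.

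**Why large sets do not help.** Small replays are defeated by matching low-order moments. That alone is insufficient, because a certifier may replay large sets, including the outer endpoint. We add a constant number of random groups of masking labels. A set that meets every group has identical shares in both situations, and a fixed large set misses a group with exponentially small probability. Each masking label receives few votes, so the margin is preserved.

**What precision buys.** Up to order $\sqrt N$ bits, the exponent in (c) is inversely proportional to the precision. Further bits change it by at most a constant factor. At finite $b$, the lower bound already holds for $O(N4^b)$ equally weighted voters (Appendix A.4).

### 3.1 FROM ONE IMAGE TO A RISK CERTIFICATE

Now let the endpoints and the ensemble depend on the image $X$, with a finite catalog and $N$ optional labels per image. Take any shared gate, and also reject whenever a deterministic $\gamma$-certifier abstains. On an accepted image, every set in the interval gives the returned label. The union loss over the interval is then the loss of that label, so the risk certificates of Anonymous (2027) apply to all routers over the interval. The added rejections include no image with margin at least $\gamma$.

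Labeled images cannot substitute for the missing replays.

**Corollary 3 (Small portfolios do not identify routing risk).** *Let $\gamma<1/3$ and $\tau\le\gamma/8$, and suppose $Y$ is a function of $X$ with $Y\in C^-(X)$. There is $\kappa=\kappa(\gamma)>0$ such that the following holds for large $N$. Fix at most $2^{\kappa(\sqrt N+N/b)}$ deterministic mechanisms, each mapping an image to a set in its interval. Then two image-dependent ensembles admit identical $b$-bit replay logs on every image, although:*

- *under the first, $\operatorname{mar}(Y)\ge\gamma$ on every image, so no router over the interval ever errs;*
- *under the second, some image-only router over the interval errs on every image.*

## 4 ADAPTIVE REPLAY

The masking labels of Theorem 2 hide a failure from a fixed portfolio, but early responses can reveal which labels they are. This suggests choosing later replays from earlier ones. Doing so helps for every ensemble.

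**Theorem 4 (Adaptivity lowers the exponent).** *For each $\gamma\in(0,1)$ there is a constant $\kappa$ with the following property. If $b\ge\kappa N^{1/3}\log N$, a deterministic adaptive procedure estimates every share on every set of the interval to within $\gamma/8$, using $2^{O(N^{1/3}\log N)}$ replays. The same bound holds for $Q_{\rm ad}$.*

The procedure follows one label at a time. It branches on any optional label that takes a noticeable part of that label's share. Few such labels can be included along one branch. When branching stops, a typical ranking has only $O(N^{2/3})$ undecided labels that could displace it. A damped polynomial of degree $O(N^{1/3})$ then recovers its share on all sets in the branch.

Some growth in precision is necessary, even for very small ensembles.

**Theorem 5 (Three heads at limited precision).** *For each $\gamma<1/3$ there is $\kappa>0$ such that, for large $N$ and all $0<\tau\le1$,*

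$$Q_{\rm ad}\ge\tfrac16\exp(\kappa\tau^2N).$$

*This holds even if the ensemble is known to be an equally weighted average of three softmax heads.*

**Sampled answers.** Suppose that a call returns only the winner under one freshly drawn ranking. Precision must then be paid for by repetition.

**Corollary 6 (Total number of calls).** *Fix $\gamma<1/3$. With sampled answers, $2^{\Theta(\sqrt N)}$ registered calls are necessary and sufficient for a randomized $\gamma$-certifier, whereas $2^{O(N^{1/3}\log N)}$ adaptive calls suffice. Both procedures estimate all shares to within $\gamma/8$ with probability at least $2/3$. These estimation guarantees also hold for $C^-=\varnothing$, that is, on all nonempty subsets of $N$ labels.*

## 5 RELATED WORK

**Candidate-set shift.** Labeled replay, shared gates and endpoint closure are due to Anonymous (2027). Changing a plurality winner by adding candidates is a classical form of election control (Bartholdi et al., 1992). There the ballots are given and the cost is computation. Here the ballots are hidden and the cost is the number of sets evaluated.

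**Learning random utility models.** Our ensembles are the random orderings of Block & Marschak (1960). Chierichetti et al. (2018) show that exact reconstruction takes exponentially many queries. The closest work is Chierichetti et al. (2024), who prove that sets of *size* $\Theta(\sqrt N)$ are necessary and sufficient to predict all shares to constant error. This gives $2^{O(\sqrt N\log N)}$ queries, the best general bound known to us. A lower bound on set size does not limit the *number* of queries when large sets are allowed. Theorem 2(c) determines that number for registered queries, up to a constant in the exponent. Theorem 4 and Corollary 6 lower the exponent from $1/2$ to $1/3$ for adaptive queries.

**Polynomial approximation.** The square-root scale goes back to Linial & Nisan (1990) and Nisan & Szegedy (1994). It also governs the approximate rank of set disjointness (Razborov, 2003; Aaronson & Ambainis, 2005). Lemma 8 below is a version of bounded indistinguishability (Bogdanov et al., 2016; Bogdanov & Williamson, 2017), with nodes adapted from Špalek (2008). The term $N/b$ mirrors known trade-offs between degree and weight (Servedio et al., 2012). Sampling monomials is an idea of Bruck & Smolensky (1992). A recent preprint (arXiv:2612.23797) gives adaptive lower bounds for recovering one union probability from intersections. In our problem, each target can be queried directly, and the difficulty is the number of targets.

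**Adaptive methods.** The balance that gives $N^{1/3}$ follows algorithms for agnostically learning disjunctions (Diakonikolas et al., 2025; Chen et al., 2025). Those algorithms use examples or general statistical queries, whereas replay reveals only shares. We bridge this with the submodular decomposition of Gupta et al. (2011) and a damping factor in the spirit of Sherstov (2018), built here from replayable sets. Theorem 5 uses a hidden-set argument of the kind in Svitkina & Fleischer (2011).

## 6 LIMITATIONS AND CONCLUSION

The bounds are worst-case and asymptotic, and their constants are not intended for numerical use at $N=60$. They count black-box replays rather than running time. They do not address a certifier that can inspect the ensemble's members. The exact-replay lower bound in Theorem 2(c) uses exponentially many rankings, and the finite-precision lower bounds allow arbitrary errors within the tolerance. We do not determine the adaptive cost at high precision: Theorems 4 and 5 concern different precision ranges and do not match.

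Endpoint closure survives averaging logits, which leaves the score set-independent. Voting and averaging probabilities behave differently. With exact shares, a linear portfolio restores the guarantee down to margin one third. Below that margin, the optimal registered portfolio has size $2^{\Theta(\sqrt N)}$.

## A PROOFS AND CONSTRUCTIONS

We use the inequality of Hoeffding (1963): the mean of $m$ draws from a population in $[0,1]$, with or without replacement, deviates from its expectation by more than $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$.

The *weight* of a polynomial is the sum of the absolute values of its coefficients. The Chebyshev polynomial $T_D$ has weight at most $(1+\sqrt2)^D$ and satisfies

$$|T_D(x)|\le1\ \ (|x|\le1),\qquad |T_D(x)|\le(2|x|)^D\ \ (|x|\ge1),\qquad T_D(1+x)\ge1+D^2x\ \ (x\ge0).$$

In all constructions, $y$ is a fixed label of $C^-$.

### A.1 Proof of Proposition 1

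Write $C_0=C^-\cup S_0$. Set $\epsilon=1/(4N)$ and $\beta=\epsilon(|S_0|-1/2)/2$, and use these weights:

| | $y$ | $z$ | $S_0$ | $O\setminus S_0$ | other labels |
|---|---|---|---|---|---|
| Head 1 | $2$ | $1$ | $2\epsilon$ | $\epsilon$ | $\epsilon$ |
| Head 2 | $1+\beta$ | $2+\beta$ | $\epsilon$ | $2\epsilon$ | $\epsilon$ |

Since $|\beta|\le1/8$, both $y$ and $z$ outweigh every other label in both heads. Let $Z_1,Z_2$ be the total weights of $C=C^-\cup S$. Then

$$2\big[p(y\mid C)-p(z\mid C)\big]=\frac1{Z_1}-\frac1{Z_2},\qquad Z_1-Z_2=\epsilon\Big(\frac12-|S\triangle S_0|\Big).$$

Hence $z$ wins if $S=S_0$, and $y$ wins otherwise. □

### A.2 Two lemmas for the lower bounds

A *hard pair* consists of a *good* ensemble with $\operatorname{mar}(y)\ge\gamma$ and a *bad* ensemble that fails to predict $y$ on some set of the interval. A set is *revealing* if one of its shares differs by more than $\tau$ between the two.

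**Lemma 7.** *Suppose that, for a random hard pair, each fixed set is revealing with probability at most $\xi$. Then $Q_{\rm reg}\ge1/(3\xi)$. If the good ensemble is not random, then also $Q_{\rm ad}\ge1/(3\xi)$.*

*Proof.* Answer replays of the good ensemble exactly. For the bad ensemble, give the good answers on sets that are not revealing, and exact answers elsewhere. These answers are admissible.

Run a certifier with $Q$ replays on both ensembles, using the same coins. Under either hypothesis, the sets replayed in the good run are independent of the pair. The two runs therefore differ with probability at most $Q\xi$. The good run returns $y$ with probability at least $2/3$, and the bad run does so with probability at most $1/3$. □

**Lemma 8.** *Let $M\ge2$ and $d\ge1$ be integers, and let $H$ be a set of size $t\ge Md^2$. There are laws $\nu_0,\nu_1$ for a random subset $R\subseteq H$ such that:*

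*(i) $\nu_0(R=\varnothing)\ge1-4/(M-1)$ and $\nu_1(R=\varnothing)=0$;*

*(ii) for $S\subseteq H$, the two laws of $R\cap S$ coincide if $|S|\le d$, and are within total variation $2^{-d}$ if $|S|\le t/(4eMd)$.*

*Proof.* Take the $d+2$ nodes $0,1,M,4M,\dots,d^2M$. Give node $x$ a coefficient $\lambda_x$ proportional to $\prod_{x'\ne x}(x-x')^{-1}$, normalized by $\lambda_0=1$. These are divided-difference coefficients, so $\sum_x\lambda_xh(x)=0$ whenever $\deg h\le d$. Their signs alternate, so $\lambda_1<0$. Moreover,

$$|\lambda_{Mi^2}|=\frac1{Mi^2-1}\prod_{\substack{1\le j\le d\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac1{Mi^2-1}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac2{(M-1)i^2}.$$

The positive and negative parts of $\lambda$ thus have the same mass, which is at most $1+4/(M-1)$. Normalize them to probability laws $\mu_0$ and $\mu_1$. These agree in their first $d$ moments. Under $\nu_\theta$, draw $X\sim\mu_\theta$ and let $R$ be a uniform subset of size $X$. This gives (i).

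For $A\subseteq H$, we have $\nu_\theta(A\subseteq R)=\mathbb E\binom X{|A|}/\binom t{|A|}$. This is at most $(Md^2/t)^{|A|}$, and it does not depend on $\theta$ if $|A|\le d$. By inclusion–exclusion, the $\ell_1$ distance between the two laws of $R\cap S$ is at most

$$\sum_{A\subseteq S}2^{|A|}\,\big|\nu_0(A\subseteq R)-\nu_1(A\subseteq R)\big|\le\sum_{i>d}\binom{|S|}i\Big(\frac{2Md^2}t\Big)^i.$$

The sum vanishes if $|S|\le d$. In general its $i$th term is at most $(2e|S|Md/t)^i$, which is at most $2^{-i}$ under the second condition in (ii). □

### A.3 Proof of Theorem 2(a) and (b)

Shares cannot increase when candidates are added. Also, $\operatorname{mar}(y)\ge\gamma$ implies $p(y\mid C^+)>\gamma$, since either some rival has positive share or $y$ has share one. Write $\hat p$ for replayed shares.

**Part (a).** Replay $C^+$, and return $y\in C^-$ if $\hat p(y\mid C^+)>1/2+\tau$. A returned label has a strict majority on every set. Completeness follows from $\gamma-\tau\ge1/2+\tau$. At least one replay is needed, because either of two inner labels could have margin one.

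**Part (b), upper bound.** Replay $C^+$ and the $N+1$ distinct sets $C^-\cup\{z\}$, $z\in C^+$. Return $y\in C^-$ if

$$\hat p(y\mid C^+)-\hat p(z\mid C^-\cup\{z\})>2\tau\qquad\text{for all }z\ne y.$$

In that case $p(y\mid C)\ge p(y\mid C^+)>p(z\mid C^-\cup\{z\})\ge p(z\mid C)$ for every $C\ni z$ in the interval, which gives soundness. If $\operatorname{mar}(y)\ge\gamma$, then $p(z\mid C^-\cup\{z\})\le(1-\gamma)/2$. The true difference then exceeds $(3\gamma-1)/2\ge4\tau$, which gives completeness.

**Part (b), lower bound.** Choose $a\in(\gamma,1/2)$ and an integer $k\ge1/(a-\gamma)$. Draw $z$ uniformly from $O$. Assign the other optional labels independently and uniformly to groups $O_1,\dots,O_k$.

With probability $a$, a ranking starts with $y$. Otherwise it starts with a uniformly chosen group $O_i$, in catalog order. This group is followed by $y$ in the good ensemble, and by $z$ and then $y$ in the bad one.

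In the good ensemble, $y$ always has share at least $a$, and every rival has at most $1/k$. In the bad ensemble, $z$ has share $1-a>1/2$ on $C^-\cup\{z\}$. So the pair is hard.

A set $C^-\cup S$ can be revealing only if $S$ contains $z$ and misses some group. For $|S|=s\ge1$, this has probability at most

$$\frac sN\cdot k\Big(1-\frac1k\Big)^{s-1}\le\frac{k^2}N,$$

because $(s/k)(1-1/k)^{s-1}$ is a binomial probability. Lemma 7 gives $Q_{\rm reg}\ge N/(3k^2)$. □

### A.4 Proof of the lower bound in Theorem 2(c)

**Parameters.** Choose $a\in(\gamma,1/3)$ and then $\eta>0$ such that

$$\eta<a-\gamma,\qquad(1-\eta)(1-a)/2>a.$$

Put $k=\lceil1/\eta\rceil$, $M=\lceil4/\eta\rceil+1$, $t=\lfloor N/(k+1)\rfloor$ and $d_0=\lfloor\sqrt{t/M}\rfloor$.

If $b\le d_0$, let $d=\lceil b\rceil$ and $s_0=t/(4eMd)$. Otherwise let $d=s_0=d_0$. Since $d_0=\Theta(\sqrt N)$ and $b\ge1$, both cases give $s_0=\Omega(\sqrt N+N/b)$. In both cases, the laws of Lemma 8 are within total variation $\tau$ on every set of size at most $s_0$.

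**The pair.** Fix $z\in C^-\setminus\{y\}$. Choose disjoint sets $H,O_1,\dots,O_k\subseteq O$ of size $t$ uniformly at random. With probability $a$, a ranking starts with $y$. Otherwise draw $c\in\{y,z\}$ and $i\in\{1,\dots,k\}$ uniformly and independently, draw $R\subseteq H$, and rank

$$O_i\ \succ\ R\ \succ\ c\ \succ\ \text{all other labels},$$

using catalog order within each part. The good ensemble always draws $R$ from $\nu_0$. The bad ensemble draws it from $\nu_1$ when $c=y$ and from $\nu_0$ when $c=z$.

In the good ensemble, $p(y\mid C)-p(z\mid C)=a$ on every set. A label in some $O_i$ has share at most $1/k\le\eta$. A label in $H$ has share at most $\nu_0(R\ne\varnothing)\le\eta$. All remaining labels have share zero. Thus $\operatorname{mar}(y)\ge a-\eta>\gamma$.

In the bad ensemble, the set $C^-\cup H$ gives $y$ share exactly $a$. It gives $z$ share at least $(1-\eta)(1-a)/2>a$. So the pair is hard.

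**Revealing sets.** Fix $S\subseteq O$. If $S$ meets every $O_i$, the winner of a ranking within $C^-\cup S$ never depends on $R$, and all shares agree. In every case, the winner depends on $R$ only through $R\cap S$. Hence the shares differ by at most $\tau$ if $|S|\le s_0$.

A revealing set must therefore have $|S|>s_0$ and miss some $O_i$. This has probability at most

$$\xi=k(1-t/N)^{s_0}=\exp\big(-\Omega(\sqrt N+N/b)\big).\tag{1}$$

Lemma 7 completes the proof. □

**Finite ensembles.** For finite $b$, run the construction with $b+2$ bits. Replace each ensemble by the uniform law on $m$ rankings sampled from it. There are at most $2N\cdot2^N$ shares. By Hoeffding's inequality, some sample of size $m=O(N4^b)$ preserves all of them to within $\tau/4$, and closely enough to keep the strict inequalities above. The pair remains hard, and (1) holds at tolerance $\tau$ with different constants.

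### A.5 Proof of the upper bound in Theorem 2(c)

**Reduction to estimation.** It suffices to estimate all shares to within $\gamma/8$. Return $y\in C^-$ if its estimated margin is at least $\gamma/2$. Margins are estimated to within $\gamma/4$, so this rule is sound and complete.

Fix $c\in C^+$. Let $\mu(R)$ be the probability that $c$ outranks $C^-\setminus\{c\}$ and that the optional labels ranked above $c$ are exactly $R$. Write $\chi_S(R)=\mathbf 1\{R\cap S=\varnothing\}$. Then $\chi_S\chi_{S'}=\chi_{S\cup S'}$, and

$$f(S):=p\big(c\mid C^-\cup S\cup\{c\}\big)=\sum_R\mu(R)\chi_S(R),\qquad\sum_R\mu(R)\le1.\tag{2}$$

One replay gives one value of $f$ to within $\tau$. Every share of $c$ is a value of $f$.

**A sparse polynomial.** Put $\epsilon=\gamma/16$. For an integer $2\le B\le N$, let $D=\lceil\sqrt{2B/\epsilon}\rceil$ and

$$h(x)=T_D\Big(\frac{Bx}{B-1}\Big)\Big/\,T_D\Big(\frac B{B-1}\Big).$$

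Then $h(1)=1$, $|h|\le\epsilon/2$ on $[0,1-1/B]$, and $h$ has weight at most $5^D$. On $u\in\{0,1\}^B$, the polynomial

$$h\Big(\frac1B\sum_iu_i\Big)=\sum_{|I|\le D}\beta_I\prod_{i\in I}u_i$$

is therefore within $\epsilon/2$ of $\prod_iu_i$. Its weight $W=\sum_I|\beta_I|$ is at most $5^D$.

Draw $m=\lceil8(B+1)25^D/\epsilon^2\rceil$ independent index sets $I$ with probabilities $|\beta_I|/W$. Average the terms $W\operatorname{sign}(\beta_I)\prod_{i\in I}u_i$. At each $u$, the sampling error exceeds $\epsilon/2$ with probability at most $2e^{-(B+1)}<2^{-B}$. Hence some polynomial $g$ is within $\epsilon$ of $\prod_iu_i$ on all of $\{0,1\}^B$ and has at most $m$ monomials, degree at most $D$, and weight at most $5^D$.

**The registered sets.** Partition $O$ into blocks $O_1,\dots,O_B$ of size at most $2N/B$. Let $\mathcal F$ contain all subsets of $\bigcup_{i\in I}O_i$, for each monomial $I$ of $g$. Replay $C^-\cup F\cup\{c\}$ for all $F\in\mathcal F$ and $c\in C^+$. The number of replays is at most

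$$(N+1)\,m\,2^{2DN/B}=2^{O(N/\sqrt B)}.$$

For any $S$, substitute $u_i=\chi_{S\cap O_i}(R)$ in $g$. This approximates $\chi_S$ to within $\epsilon$ by a combination of the functions $\chi_F$, $F\in\mathcal F$, of weight at most $5^D$. By (2), the same combination of replayed values estimates $f(S)$ to within $\epsilon+5^D\tau$.

There are constants $b_0,\kappa_0>0$ such that, for $b\ge b_0$, the choice $B=\min\{N,\lfloor\kappa_0b^2\rfloor\}$ has $B\ge2$ and $5^D\tau\le\epsilon$. The error is then at most $\gamma/8$, and $N/\sqrt B=O(\sqrt N+N/b)$. For $b<b_0$, replay all $2^N=2^{O(N/b)}$ sets. □

### A.6 Proof of Corollary 3

Choose $\kappa$ so that the number of mechanisms times the bound $\xi$ in (1) is less than one. For each image, apply Appendix A.4 with $y=Y$. Some outcome of the random construction makes none of the registered sets revealing. Take the first such outcome in a fixed enumeration. This choice is measurable because the catalog is finite.

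The good shares are an admissible log for both ensembles. Under the bad ensemble, the router that selects $C^-\cup H$ always errs. □

### A.7 Proof of Theorem 4

We estimate the function $f$ in (2) separately for each of the at most $2N$ labels. Set

$$\epsilon=\frac\gamma{32},\qquad r=\lceil N^{2/3}\rceil,\qquad\theta=\frac{\epsilon r}{8N},\qquad D=\big\lceil\sqrt{2r/\epsilon}\big\rceil,\qquad W=(72N)^D.$$

Both $1/\theta$ and $D$ are $O(N^{1/3})$. Choose $\kappa$ so that $\tau\le\min\{\theta/2,\epsilon/W\}$.

**Branching.** A node is a pair of disjoint sets $(F,U)$. It represents all $S$ with $F\subseteq S\subseteq F\cup U$. The root is $(\varnothing,O)$.

At a node, replay $f(F)$ and $f(F\cup\{j\})$ for each $j\in U$. If some observed drop is at least $2\theta$, take the first such $j$ and create the children $(F\cup\{j\},U\setminus\{j\})$ and $(F,U\setminus\{j\})$. Otherwise the node is a leaf. The leaves partition the subsets of $O$.

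Each inclusion lowers the true value of $f(F)$ by at least $\theta$. A path therefore has at most $N$ steps and at most $1/\theta$ inclusions, so there are at most $(N+1)^{1+1/\theta}$ nodes. At a leaf, every true drop is at most $3\theta$, which gives

$$\sum_R\mu(R)\chi_F(R)\,|R\cap U|=\sum_{j\in U}\big[f(F)-f(F\cup\{j\})\big]\le3\theta N\le\frac{\epsilon r}2.\tag{3}$$

**A damped polynomial.** Fix a leaf and a set $S$ that it represents. For each $R$, put $x=|R\cap U|$, $n=|R\cap(S\setminus F)|\le x$ and $v=(1-1/r)^x$. Define

$$h(n)=\frac{T_D\big(1+\frac{1-n}{2r}\big)}{T_D\big(1+\frac1{2r}\big)},\qquad\psi(v)=\Pr\{\operatorname{Binomial}(2D,v)\ge D\}.$$

The denominator of $h$ is at least $1/\epsilon$. We claim that

$$\big|\chi_{S\setminus F}(R)-h(n)\psi(v)\big|\le\epsilon+2x/r.\tag{4}$$

- If $n=0$, the left side is $1-\psi(v)\le2(1-v)\le2x/r$, by Markov's inequality.
- If $1\le n\le4r+1$, then $|h(n)|\le\epsilon$ and $0\le\psi(v)\le1$.
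- If $n>4r+1$, then $|h(n)|\le\epsilon(n/r)^D$ and $\psi(v)\le(4v)^D\le(4e^{-n/r})^D$. Their product is at most $\epsilon$, because $4ue^{-u}\le1$ for $u\ge4$.

This proves (4). Together with (3), it gives

$$\Big|f(S)-\sum_R\mu(R)\chi_F(R)\,h(n)\psi(v)\Big|\le2\epsilon.\tag{5}$$

**Evaluation by replay.** Substitute $n=\sum_{j\in S\setminus F}(1-\chi_{\{j\}})$. The argument of $T_D$ has weight at most $3N$. Thus $h(n)$ is a combination of functions $\chi_A$, with $A\subseteq U$ and $|A|\le D$, of weight at most $(8N)^D$. The polynomial $\psi$ has degree at most $2D$ and weight at most $9^D$. Hence $h(n)\psi(v)$ is a combination of terms $\chi_Av^i$ of total weight at most $W$.

For $0\le i\le2D$, we have $v^i=\mathbb E\chi_G(R)$, where $G$ contains each label of $U$ independently with probability $1-(1-1/r)^i$. Apply Hoeffding's inequality and a union bound over $R$. This gives a fixed list $\mathcal G_i$ of $m=\lceil(N+1)W^2/\epsilon^2\rceil$ sets whose average of $\chi_G(R)$ is within $\epsilon/W$ of $v^i$ for every $R$. The lists do not depend on $S$ or $\mu$.

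Replay $f(F\cup A\cup G)$ for all $A\subseteq U$ with $|A|\le D$ and all $G$ in these lists. Replacing each $v^i$ by its list average changes the sum in (5) by at most $\epsilon$. It also turns that sum into a combination of replayed values of weight at most $W$. Replay errors add at most $W\tau\le\epsilon$. Every $f(S)$ represented by the leaf is therefore estimated to within $4\epsilon=\gamma/8$.

The total number of replays is at most

$$2N\,(N+1)^{1+1/\theta}\big[(N+1)+(N+1)^D(2D+1)m\big]=2^{O(N^{1/3}\log N)}.$$

The reduction in Appendix A.5 gives the certifier. □

### A.8 Proof of Theorem 5

Choose $\eta>0$ with $(1-2\eta)/3>\gamma$, and put $K=2/\eta$. Assume $N\ge2K/\eta$. Fix $z\in C^-\setminus\{y\}$, and let $U\subseteq O$ be uniform of size $\lceil N/2\rceil$. For now, all unlisted weights are zero.

- Head 1 gives $y$ weight $1-\eta$ and $z$ weight $\eta$.
- Head 2 gives $y$ weight $1$ and each optional label weight $K/N$.
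- Head 3 gives $z$ weight $1$. In the good ensemble, it gives each optional label weight $K/N$. In the bad ensemble, it gives each label of $U$ weight $K/|U|$.

The good ensemble is not random. In it, $y$ leads $z$ by exactly $(1-2\eta)/3$ and has share at least $(1-\eta)/3$. Every other label has share at most $2K/(3N)\le\eta/3$. So $\operatorname{mar}(y)>\gamma$.

In the bad ensemble, take $C=C^-\cup(O\setminus U)$. Since $|O\setminus U|\ge N/3$,

$$3\big[p(y\mid C)-p(z\mid C)\big]\le(1-2\eta)+\frac1{1+K/3}-1<0.$$

So the pair is hard.

Suppose first that $\tau\ge2K/N$. The ensembles differ only in head 3. On $C^-\cup S$, the share of any label other than $z$ differs by at most $2K/(3N)\le\tau/3$. The share of $z$ differs by at most

$$\frac K3\left|\frac{|S\cap U|}{|U|}-\frac{|S|}N\right|.$$

By Hoeffding's inequality, this exceeds $\tau/3$ with probability at most $2\exp(-N\tau^2/K^2)$.

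Now replace the zero weights by one sufficiently small positive number. Each head had positive total weight on every set of the interval, so all shares change continuously. The pair remains hard, and differences that were at most $\tau/3$ remain at most $\tau$. Lemma 7 gives the theorem with $\kappa=K^{-2}$.

If $\tau<2K/N$, the claimed bound is less than one, and at least one replay is always needed. □

### A.9 Proof of Corollary 6

A procedure with $Q$ replays at $b$ bits can be simulated using $O(4^b\log(NQ))$ sampled answers per replay. By Hoeffding's inequality and a union bound, all empirical shares are admissible with probability at least $2/3$. For an adaptive procedure, apply the inequality conditionally on the past and stop after $Q$ replays.

Take $b=\sqrt N$ in Appendix A.5 and $b=\kappa N^{1/3}\log N$ in Appendix A.7. This gives both upper bounds. Neither estimation argument uses $C^-\ne\varnothing$.

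Conversely, one exact replay lets a randomized certifier simulate any number of sampled answers from that set. The registered lower bound therefore follows from Theorem 2(c) with $b=\infty$. □
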